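# A Derivative-Free Path-Following Method for Maximal Monotone Operators with Applications to Convex Constrained Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized regression method is proposed for finding a zero of the sum of two maximal monotone operators on $R^n$. Each operator is accessed through exact resolvents with an arbitrary positive definite matrix. Given a bound $\rho$ on a primal-dual solution, the method reaches accuracy $\varepsilon$ with high probability in $O(\sqrt n\log(2n\rho/\varepsilon))$ iterations. An iteration makes $\tilde O(n^2)$ parallel calls to one operator and a single call to the other. No smoothness, strong monotonicity, barrier or merit function is needed. The exponent $1/2$ is optimal among methods that make polynomially many calls per round. The analysis also shows that every maximal monotone operator satisfying a mild nondegeneracy condition has a canonical self-concordant smoothing, whose error has the optimal order $n$.

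## Keywords

Monotone Equations, Operator Splitting, Path-Following Method, Self-Concordance, Compressive Sensing

## 1. Introduction

Consider the convex constrained equations

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $F:R^n\to R^n$ is monotone and $\Omega$ is closed and convex. Hu and Wang [1] solve (1) by combining a conjugate gradient direction with the projection step of Solodov and Svaiter [2]; see [3] for recent methods of this type. They need neither derivatives nor a merit function, but obtain no rate.

Most of their examples consist of two simple parts: a separable map and a constraint set, or a linear map and an orthant. This leads to the inclusion

$$0\in T(x)+A(x), \tag{2}$$

with $T$ and $A$ maximal monotone. A *call* to $T$ specifies a vector $c$ and a matrix $M$ with $M+M^T\succ0$, and returns the solution of $c\in T(x)+Mx$. Calls to $A$ are defined in the same way.

The compressive sensing equation $\min\{x,Hx+c\}=0$ of [1] can be solved in $O(\sqrt n\log(1/\varepsilon))$ iterations by following a central path [4]. This paper asks whether that speed is special to the orthant or follows from monotonicity alone.

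Earlier results do not settle the question. The general guarantees for splitting methods [5] are sublinear, and even optimal higher-order methods have complexity polynomial in $1/\varepsilon$ [6]. Cutting-plane methods depend logarithmically on $\varepsilon$, but their bounds on sequential steps are at least linear in $n$ [7] [8]. Every convex body has a self-concordant barrier with parameter $O(n)$ [9] [10] [11]. For operators that are not gradients, however, the path-following theories of [9, Chapter 7] and [12] assume compatibility with a barrier or a suitable regularization. One could put a universal barrier on the epigraph of the Fitzpatrick function [13], but evaluating that function is in general a nonconcave maximization problem.

We prove three results, which to our knowledge are new.

1) If (2) has a primal-dual solution of known size $\rho$, then $O(\sqrt n\log(2n\rho/\varepsilon))$ rounds of polynomially many calls solve it to accuracy $\varepsilon$ with high probability (Theorem 1).

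2) Every nondegenerate maximal monotone operator has a canonical self-concordant smoothing (Theorem 2), with error of optimal order (Proposition 1). This is an analogue of the universal barrier theorem for operators.

3) With polynomially many calls per round, $n^{1/2-o(1)}$ rounds are necessary (Theorem 3).

The bounds count resolvent calls in exact arithmetic, not evaluations of $F$. In general the method stores dense matrices.

We use Minty's parametrization [14]. Repeated Gaussian regression is known in filtering as posterior linearization [15], and the vanishing of a mean Jacobian resembles the divergence-free condition of orthogonal message passing [16].

Section 2 states the algorithm, Section 3 proves the three results, and Section 4 gives applications.

## 2. The Proposed Method and Its Algorithm

For $z=(x,y)\in R^{2n}$ put $u=(x+y)/2$ and $v=(x-y)/2$. Points are written in the coordinates $(u,v)$ unless stated otherwise. Define

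$$Q(z)=\langle x,y\rangle=\|u\|^2-\|v\|^2,$$

and let $[\cdot,\cdot]$ be the associated symmetric bilinear form. A set is monotone when $Q(z-z')\ge0$ for all its pairs of points. By Minty's theorem [14], the maximal monotone sets are exactly the graphs $v=f(u)$ of nonexpansive maps $f:R^n\to R^n$. Thus

$$G:=\operatorname{graph}T=\{(u,f(u))\},\qquad \Gamma:=\{z:-y\in A(x)\}=\{(\gamma(v),v)\},$$

with $f$ and $\gamma$ nonexpansive. Problem (2) asks for a point of $G\cap\Gamma$. For $0<\theta\le1$ let $G_\theta=\{(u,\theta f(u))\}$.

Let $O(n,n)$ be the group of linear maps preserving $Q$. For $\|W\|<1$ it contains

$$g_W(p,q)=(Lp+W^TL'q,\ WLp+L'q),$$

where $L=(I-W^TW)^{-1/2}$ and $L'=(I-WW^T)^{-1/2}$. We have $g_W^{-1}=g_{-W}$. Any $g\in O(n,n)$ maps $R^n\times\{0\}$ onto the graph of some $W$ with $\|W\|<1$, and then

$$g\in g_W\cdot(O(n)\times O(n)),\qquad \|g\|^2=\|g^{-1}\|^2=\frac{1+\|W\|}{1-\|W\|}. \tag{3}$$

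A *chart* with center $z$ and scale $\sigma>0$ is a map $\Phi(w)=z+\sigma gw$ with $g\in O(n,n)$. The set $\Phi^{-1}(G_\theta)$ is maximal monotone, so it is the graph of a nonexpansive map $r$. We say that $r$ *represents* $G_\theta$ in $\Phi$.

Let $\xi$ be a standard Gaussian vector in $R^n$, and let $\|\cdot\|_p$ be the corresponding $L^p$ norm. Write

$$r(\xi)=b+B\xi+R(\xi),\qquad b=E\,r(\xi),\quad B=E[r(\xi)\xi^T]=E\,\nabla r(\xi).$$

Thus $b+B\xi$ is the $L^2$ projection of $r$ on affine maps. The *defect* of the chart is

$$\Delta=\big(\sqrt2\,\|b\|^2+\|B\|_F^2\big)^{1/2}.$$

The chart is *balanced* if $\Delta=0$. The method fits the plane $q=b+Bp$ to the graph, intersects it with $\Gamma$, and takes it as the next coordinate plane. Below, $\omega$ and $\kappa$ are small absolute constants, and $\rho$ is the bound in Assumption 2.

**Algorithm 1:**

**Step 0** Put
$$\mu_k=\frac{5\sqrt n}{\omega}\Big(1-\frac{\kappa}{\sqrt n}\Big)^k,\qquad \theta_k=\frac1{1+\mu_k},\qquad \sigma_k=\rho\sqrt{1-\theta_k}.$$
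Set $z_0=(\gamma(0),0)$, $g_0=I$ and $k=0$.

**Step 1** Write $z_k=(u_k,v_k)$. If $\|v_k-f(u_k)\|\le\varepsilon$, stop.

**Step 2** Let $r$ represent $G_{\theta_k}$ in the chart $\Phi_k(w)=z_k+\sigma_kg_kw$. From independent samples of $r(\xi)$, compute estimates with
$$\|\hat b-b\|+\|\hat B-B\|_F\le\omega^2. \tag{4}$$

**Step 3** Find $a$ such that $\Phi_k(a,\hat b+\hat Ba)\in\Gamma$. Let $z_{k+1}$ be this point, and let $g_{k+1}=g_kg_{\hat B}$.

**Step 4** Increase $k$ by one and return to Step 1.

**Remark 1:** To evaluate $r(\xi)$, one intersects $G_\theta$ with an affine $n$-plane on whose directions $Q$ is negative definite. Dividing $v$ by $\theta$ preserves this property. Such a plane has the form $y=c-Mx$ with $M+M^T\succ0$, so one call to $T$ suffices. Likewise, Step 3 is one call to $A$.

**Remark 2:** At termination, the points $(u_k,f(u_k))$ and $z_k$ give $y\in T(x)$ and $y'\in A(x')$ with $\|x-x'\|\le\varepsilon$ and $\|y+y'\|\le\varepsilon$. We call such a quadruple an *$\varepsilon$-solution*.

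## 3. Convergence Analysis

**Assumption 1:** $T$ and $A$ are maximal monotone operators on $R^n$.

**Assumption 2:** There are $x^*$ and $y^*\in T(x^*)$ with $-y^*\in A(x^*)$ and $\|x^*-y^*\|\le2\rho$. Equivalently, some $(u^*,v^*)\in G\cap\Gamma$ has $\|v^*\|\le\rho$.

All constants in $O(\cdot)$ are absolute.

### 3.1. The Iteration Bound

For a unit vector $e$, expand $\langle e,r\rangle=\sum_j\varphi_j$ into Hermite components of degree $j$. Then $\sum_j j\|\varphi_j\|_2^2=E\|\nabla\langle e,r\rangle\|^2\le1$. Since $R$ contains only degrees $j\ge2$,

$$\operatorname{Cov}(r)\preceq I,\qquad E[RR^T]\preceq\tfrac12I. \tag{5}$$

The factor $1/2$ is the source of all the contraction below.

If $\|b\|\le1$, then $\|r(\xi)\|\le2\sqrt n+\|\xi\|$, and $w=(\xi,r(\xi))$ satisfies $E[ww^T]\preceq3I$. Define the *size* of an affine map $\Lambda(w)=Kw+k$ by $|\Lambda|=\|K\|_F+\|k\|$. It follows that

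$$\|\Lambda(\xi,r(\xi))\|_2\le2|\Lambda|. \tag{6}$$

**Lemma 1:** Let $r,r'$ be nonexpansive, with $\|b\|\le1$. If $I+\Lambda$ maps the graph of $r$ into that of $r'$, then their defects differ by at most $4|\Lambda|$.

**Proof:** Write $\Lambda(\xi,r(\xi))=(\alpha,\beta)$. Then $r'(\xi+\alpha)=r(\xi)+\beta$, so $\|r'(\xi)-r(\xi)\|\le\|\alpha\|+\|\beta\|$. By (6), $\|r'-r\|_2\le3|\Lambda|$. The defect is a seminorm bounded by $2^{1/4}\|\cdot\|_2$. ∎

**Lemma 2:** There is an absolute constant $\omega\in(0,1/12]$ with the following property. Let a chart have center in $\Gamma$ and defect at most $\delta\le\omega$. Apply Step 3 with $\|\hat b-b\|+\|\hat B-B\|_F\le\delta^2$, keeping $\sigma$ and $\theta$ fixed. Then the new defect is at most $0.9\delta$.

**Proof:** Both $0$ and $(a,\hat b+\hat Ba)$ lie in $\Phi^{-1}(\Gamma)$. Hence $\|a\|\le\|\hat b+\hat Ba\|$, which gives $\|a\|\le\|b\|+O(\delta^2)$.

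The change from old to new coordinates is $(p,q)\mapsto g_{-\hat B}(p-a,\ q-\hat b-\hat Ba)$. Since $\|\hat B^T\hat B\|_F=O(\delta^2)$, it differs from
$$(p,q)\mapsto(p-a-B^Tq,\ q-b-Bp)$$
by an affine map of size $O(\delta^2)$. Substitute $(p,q)=(\xi,r(\xi))$, and note that $\|B^T(b+B\xi)\|_2=O(\delta^2)$. The new representing map $r^+$ is nonexpansive, so (6) yields

$$\big\|r^+(\xi-a-B^TR(\xi))-R(\xi)\big\|_2=O(\delta^2). \tag{7}$$

By (5), $\|B^TR\|_2^2\le\frac12\|B\|_F^2$. Since $ER=0$, (7) gives
$$\|r^+-R\|_2\le\big(\|a\|^2+\tfrac12\|B\|_F^2\big)^{1/2}+O(\delta^2).$$
The affine part of $R$ is zero. Therefore

$$\|b^+\|^2+\|B^+\|_F^2\le\|b\|^2+\tfrac12\|B\|_F^2+O(\delta^3). \tag{8}$$

Taking expectations in (7) also gives $\|E\,r^+(\xi-a)\|\le\|B\|_F/\sqrt2+O(\delta^2)$. On the other hand,
$$E\,r^+(\xi-a)=b^+-B^+a+E\Big[R^+(\xi)\big(e^{-\langle a,\xi\rangle-\|a\|^2/2}-1+\langle a,\xi\rangle\big)\Big].$$
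By (8), $\|B^+a\|=O(\delta^2)$. By (5), the last term has norm at most $(e^{\|a\|^2}-1-\|a\|^2)^{1/2}=O(\delta^2)$. Hence

$$\|b^+\|^2\le\tfrac12\|B\|_F^2+O(\delta^3). \tag{9}$$

Adding $\sqrt2-1$ times (9) to (8) gives $(\Delta^+)^2\le\Delta^2/\sqrt2+O(\delta^3)$. This is at most $0.81\delta^2$ if $\omega$ is small enough. ∎

**Lemma 3:** If $\Delta\le\omega$, every point $w=(p,q)$ of the graph of $r$ satisfies
$$Q(w)\ge-O(n),\qquad \|p\|\le3|Q(w)|+O(n).$$

**Proof:** Monotonicity gives
$$0\le Q(w)+\psi(\xi)-2\langle p,\xi\rangle+2\langle q,r(\xi)\rangle,$$
where $\psi=\|\xi\|^2-\|r\|^2$ has $\|\psi\|_2=O(n)$. Write $p=\|p\|e$ with $e$ a unit vector, and put
$$\chi=\max\{2+\langle e,\xi\rangle,0\}=2+\langle e,\xi\rangle+\chi_1.$$
A one-dimensional integration gives $\|\chi_1\|_2<0.1$. Consequently
$$E[\langle p,\xi\rangle\chi]\ge0.9\|p\|,\qquad E[\langle q,r\rangle\chi]\le(3\Delta+0.15)\|q\|\le0.4\|q\|.$$
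Multiply the monotonicity inequality by $\chi$, take expectations, and use $\|q\|\le\|p\|+2\sqrt n$. This gives $\|p\|\le Q(w)E\chi+O(n)$. Both claims follow because $2\le E\chi\le3$. ∎

**Lemma 4:** Let $\theta<1$, and let a chart with center $z=(u,v)$ have defect at most $\omega$ for $G_\theta$. Then

$$\|g\|^2\le\frac3{1-\theta},\qquad \|v-\theta f(u)\|=O(\sigma\sqrt n). \tag{10}$$

If also $z\in\Gamma$ and Assumption 2 holds, then

$$\|u-u^*\|+\|v\|=O\big(\rho+\sigma\sqrt{n/(1-\theta)}\big). \tag{11}$$

**Proof:** The form $Q_\theta=\theta^2\|u\|^2-\|v\|^2$ is nonnegative on chords of $G_\theta$. Hence $Q_\theta(g(p,\nabla r(\xi)p))\ge0$ for every $p$ and almost every $\xi$. The function $q\mapsto Q_\theta(g(p,q))$ is concave, because $Q_\theta\le Q$. Jensen's inequality gives $Q_\theta(g(p,Bp))\ge0$.

Thus $gg_B$ maps $R^n\times\{0\}$ onto the graph of a matrix of norm at most $\theta$. The bound on $g$ follows from (3) and $\|B\|\le1/12$.

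By Lemma 3, $Q(z-w)\ge-\eta$ for all $w\in G_\theta$, where $\eta=O(n\sigma^2)$. Taking $w=(u,\theta f(u))$ completes (10).

Now take the point $w$ above $(u+u^*)/2$, and put $\ell=\|u-u^*\|/2$. This gives
$$\|v-\theta v^*\|\le\sqrt{\ell^2+\eta}+\theta\ell.$$
Since $z\in\Gamma$,
$$2\ell\le\|v-v^*\|\le\sqrt{\ell^2+\eta}+\theta\ell+(1-\theta)\rho.$$
If $\ell>0$, it follows that $(1-\theta)(\ell-\rho)\le\eta/(2\ell)$. So in all cases $\ell\le\rho+\sqrt{\eta/(1-\theta)}$. Also $\|v\|\le\rho+2\ell+\sqrt\eta$, and (11) follows. ∎

We record the effect of replacing $\theta$ by $(1+t)\theta\le1$. In a fixed chart, the graph is moved by $I+\Lambda$, where $\Lambda(w)=tg^{-1}V(z/\sigma+gw)$ and $V(u,v)=(0,v)$. Therefore

$$|\Lambda|\le t\big(\sqrt n\,\|g\|^2+\|g\|\,\|v\|/\sigma\big). \tag{12}$$

**Theorem 1:** Suppose that Assumptions 1 and 2 hold, $0<\varepsilon\le\rho$ and $0<\zeta<1$. With probability at least $1-\zeta$, Algorithm 1 returns an $\varepsilon$-solution within
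$$N=O\big(\sqrt n\log(2n\rho/\varepsilon)\big)$$
iterations. Each iteration makes $O(n^2\log(2N/\zeta))$ parallel calls to $T$ and one call to $A$.

**Proof:** Assume first that (4) always holds. We show by induction that $\Phi_k$ has defect at most $\omega$ for $G_{\theta_k}$.

Initially $\|f(\gamma(0))\|\le2\rho$ and $\sigma_0\ge\rho/\sqrt2$. Thus $\|r\|_2\le4\theta_0\sqrt n$, and $\Delta\le\omega$.

In iteration $k$, Step 3 reduces the defect to at most $0.9\omega$ by Lemma 2. We then change $\theta$ and $\sigma$ in turn.

- We have $\theta_{k+1}=(1+t)\theta_k$ with $t\le2\kappa(1-\theta_k)/\sqrt n$. By (10), (11) and $\sigma_k=\rho\sqrt{1-\theta_k}$, the right side of (12) is $O(\kappa)$.
- The change of scale is $I+\Lambda$ with $\Lambda(w)=(\sigma_k/\sigma_{k+1}-1)w$. Its size is also $O(\kappa)$.

For a small enough absolute $\kappa$, Lemma 1 completes the induction.

By Lemma 4,
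$$\|v_k-f(u_k)\|\le\|v_k-\theta_kf(u_k)\|+(1-\theta_k)(\rho+\|u_k-u^*\|)=O(\rho\sqrt{n\mu_k}).$$
This gives the bound on $N$.

It remains to secure (4). Since $E[\|r\|^2(1+\|\xi\|^2)]=O(n^2)$, the average of $O(n^2)$ samples of $(r(\xi),r(\xi)\xi^T)$ has error at most $\omega^2/3$ with probability at least $3/4$. Form $O(\log(2N/\zeta))$ independent averages, and select one within $2\omega^2/3$ of more than half of them. By Hoeffding's inequality, such an average exists and satisfies (4) with probability at least $1-\zeta/N$. A union bound finishes the proof. ∎

### 3.2. The Underlying Self-Concordant Smoothing

The balanced charts define a smoothing of $T$ that does not depend on $A$.

**Assumption 3:** $T$ is maximal monotone, and its graph contains no line whose direction $e$ satisfies $Q(e)=0$.

This holds whenever $\operatorname{dom}T$ has nonempty interior and contains no line. Indeed, a line in the graph would then have constant $x$, and monotonicity would confine the domain to a hyperplane. An example is $F+N_\Omega$, where $F$ is continuous and monotone, $N_\Omega$ is the normal cone, and $\Omega$ is an orthant or a convex body.

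Balancedness is unchanged when $g$ is multiplied on the right by an element of $O(n)\times O(n)$. By (3), any two balanced charts can therefore be normalized so that $g'=gg_W$.

**Lemma 5:** Two such balanced charts for the same graph satisfy

$$Q(z-z')+n(\sigma-\sigma')^2\ \ge\ \tfrac12\sigma\sigma'\|W\|_F^2+\|\sigma r-\sigma'r'\|_2^2. \tag{13}$$

Moreover, $Q(z-w)\ge-n\sigma^2$ for every point $w$ of the graph.

**Proof:** The points $Z=\Phi(\xi,r(\xi))$ and $Z'=\Phi'(\xi,r'(\xi))$ lie on the graph, so $E\,Q(Z-Z')\ge0$. This expectation splits over the Hermite degrees.

Degree zero contributes $Q(z-z')$. Degree one contributes
$$n(\sigma-\sigma')^2-2\sigma\sigma'\operatorname{tr}(L-I).$$
The remaining degrees contribute
$$-\|\sigma r-\sigma'r'\|_2^2+2\sigma\sigma'E\langle r,(L'-I)r'\rangle.$$
By (5) and the Cauchy–Schwarz inequality, the last expectation is at most $\frac12\operatorname{tr}(L'-I)$. Since $\operatorname{tr}(L'-I)=\operatorname{tr}(L-I)\ge\frac12\|W\|_F^2$, (13) follows.

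Finally, $0\le E\,Q(Z-w)=Q(z-w)+\sigma^2(n-\|r\|_2^2)$. ∎

**Lemma 6:** Under Assumption 3, for every $u_0$ and $\sigma>0$ there is a balanced chart for $G$ of scale $\sigma$ whose center has $u=u_0$.

**Proof:** Take $\Gamma=\{u=u_0\}$. Starting from a chart centered in $\Gamma$ with defect at most $\omega$, repeat Step 3 with exact $b$ and $B$. By Lemma 2, the changes of coordinates differ from the identity by maps of summable size. The charts therefore converge, and the limit is balanced by Lemma 1.

For small $\theta$, the chart $w\mapsto(u_0,0)+\sigma w$ has defect at most $\omega$, so $G_\theta$ has a balanced chart. Fix $\bar\theta<1$. For $\theta\le\bar\theta$, (10) and (12) show that $\theta$ can be increased by a fixed factor while the defect stays below $\omega$. Rebalancing after each increase gives a balanced chart for every $\theta<1$.

Let $\theta_j\to1$. The centers $z_j$ are bounded by (10), so we may assume $z_j\to z$.

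Suppose $\|g_j\|\to\infty$ along a subsequence. By (3), there are unit vectors $p_j$ such that $h_j=g_j(p_j,0)$ has $\|h_j\|\to\infty$. Since $Q(h_j)=1$, a limit point $e$ of $h_j/\|h_j\|$ has $Q(e)=0$.

For $w=(u,f(u))\in G$, put $w_j=(u,\theta_jf(u))$. Lemma 3 shows that $[w_j-z_j,h_j]$ is bounded. Hence $[w-z,e]=0$ for every $w\in G$. Then $G+Re$ is monotone, so it equals $G$ by maximality. This contradicts Assumption 3.

Thus a subsequence of the charts converges. Its limit is balanced for $G$ by Lemma 1. ∎

We need one form of Meyer's inequality [17, Proposition 1.5.8]. For a Lipschitz field $\eta:R^n\to R^n$, put $\operatorname{Div}\eta=\langle\xi,\eta\rangle-\operatorname{tr}\nabla\eta$. Then, with a constant independent of $n$,

$$\|\operatorname{Div}\eta\|_4=O\big(\|E\eta\|+\operatorname{ess\,sup}\|\nabla\eta\|_F\big). \tag{14}$$

**Theorem 2:** Suppose that Assumption 3 holds, and let $\sigma>0$. The centers of the balanced charts of scale $\sigma$ form the graph of a maximal monotone operator $T_\sigma$. This operator is single-valued and $C^\infty$, its domain is $\operatorname{int}\operatorname{dom}T$, and $\|h\|_x^2:=\langle DT_\sigma(x)h,h\rangle$ is positive definite. For an absolute constant $C$,

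$$\big|\langle D^2T_\sigma(x)[h_1,h_2],h_3\rangle\big|\le\frac C\sigma\|h_1\|_x\|h_2\|_x\|h_3\|_x, \tag{15}$$

$$\langle x-x',T_\sigma(x)-y'\rangle\ge-n\sigma^2\quad\text{whenever }y'\in T(x'). \tag{16}$$

Inequality (15) is self-concordance in the sense of [9, Chapter 7]. Inequality (16) places $T_\sigma$ in the $n\sigma^2$-enlargement of $T$ [18].

**Proof:** By (13), the set of centers is monotone. By Lemma 6 and Minty's theorem, it is maximal. Lemma 5 gives (16).

*Smoothness.* Work in the coordinates of a balanced chart, with representing map $r$. Consider the nearby charts $w\mapsto(\alpha,\beta)+g_Ww$. Their regression coefficients $(b,B)$ depend smoothly on $(\alpha,\beta,W)$. To see this, make the bi-Lipschitz substitution
$$\xi=L\big(p-\alpha-W^T(r(p)-\beta)\big)$$
in the defining integrals. Its Jacobian is $\det(L(I-W^T\nabla r(p)))$. The integrands become smooth in the parameters, and all their parameter derivatives have Gaussian decay in $p$.

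Along the direction $(\alpha,\beta,W)$, the representing map has derivative $\nabla r\,\eta-\beta-W\xi$ almost everywhere, where $\eta=\alpha+W^Tr$. Let $K(\alpha,W)$ be the pair of regression coefficients of $\nabla r\,\eta$. By dominated convergence, the derivative of $(b,B)$ is $K(\alpha,W)-(\beta,W)$. We give pairs the Euclidean–Frobenius norm. By (5),

$$\|K(\alpha,W)\|^2\le\|\eta\|_2^2\le\|\alpha\|^2+\tfrac12\|W\|_F^2. \tag{17}$$

Hence the derivative with respect to $(\beta,W)$ is invertible. By the implicit function theorem, the centers locally form a smooth graph $\beta(\alpha)$. Monotonicity excludes any other center above the same $\alpha$.

The tangent map $\beta=S\alpha$ is determined by $(\beta,W)=K(\alpha,W)$. Since $E\nabla r=0$, we have $\beta=E[\nabla r\,W^Tr]$, so $\|\beta\|^2\le\frac12\|W\|_F^2$. Together with (17), this gives

$$\|S\|\le1/\sqrt2,\qquad\|W\|_F\le\sqrt2\,\|\alpha\|. \tag{18}$$

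So $Q$ is positive definite on every tangent space, and projection onto $x$ is a local diffeomorphism. The domain of $T_\sigma$ is therefore open. Its values are convex and discrete, hence single points.

*The domain.* Suppose $(x,y)$ lies in an enlargement of a maximal monotone operator. Test it against the graph point with $x_\lambda+\lambda y_\lambda=x$. This bounds $\|x-x_\lambda\|^2/\lambda-\langle x-x_\lambda,y\rangle$ from above, so $x_\lambda\to x$ as $\lambda\to0$. By (16), the domains of $T$ and $T_\sigma$ thus have the same closure. The domain of a maximal monotone operator on $R^n$ contains the interior of its closure [19, Theorem 12.41]. This identifies the domain.

*Curvature.* Let $r',K',S'$ belong to a second balanced chart. Take $(\alpha,W)$ of norm at most one, and an affine map $\varphi(\xi)=\nu+U\xi$ with $\|\varphi\|_2\le1$. Put $\eta'=\alpha+W^Tr'$. Gaussian integration by parts gives
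$$E\langle\varphi,\nabla r\,\eta-\nabla r'\eta'\rangle=E\langle\varphi,\nabla r'\,W^T(r-r')\rangle+E\langle r-r',\ \varphi\operatorname{Div}\eta-U\eta\rangle.$$
Here $\|\varphi\|_4=O(1)$, $E\eta=\alpha$ and $\|\nabla\eta\|_F\le\|W\|_F$. By (14), $\|K-K'\|=O(\|r-r'\|_2)$. Subtracting the two tangent equations and using (17) and (18), we obtain $\|S-S'\|=O(\|r-r'\|_2)$.

Apply this to the nearby balanced chart $(\alpha,\beta(\alpha))+g_{W(\alpha)}w$. By (13), both $\|W(\alpha)\|_F$ and $\|r-r'\|_2$ are $O(\|\alpha\|)$. Its tangent space is the image under $g_{W(\alpha)}$ of the graph of $S'$. Therefore $\|D\beta(\alpha)-D\beta(0)\|=O(\|\alpha\|)$, and $\|D^2\beta(0)\|=O(1)$.

Now return to $(x,y)$ coordinates, and put $J=DT_\sigma(x)$. For $i=1,2$, the tangent vector $(h_i,Jh_i)$ equals $\sigma g(\alpha_i,S\alpha_i)$ for some $\alpha_i$. By (18), $\|\alpha_i\|\le\sqrt2\|h_i\|_x/\sigma$.

The vector $\nu=(h_3,-J^Th_3)$ is $Q$-orthogonal to the tangent space, and $Q(\nu)=-\|h_3\|_x^2$. So it equals $g(S^Tq,q)$ with $\|q\|\le\sqrt2\|h_3\|_x$. The second derivatives of the two parametrizations of the graph differ by a tangent vector. Pairing them with $\nu$ gives
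$$\tfrac12\langle D^2T_\sigma(x)[h_1,h_2],h_3\rangle=-\sigma\langle D^2\beta(0)[\alpha_1,\alpha_2],q\rangle.$$
This proves (15). ∎

**Remark 3:** The construction uses only $Q$. It therefore commutes with translations, inversion of the operator, linear changes of variables, addition of a skew-symmetric matrix, and direct sums. By the first paragraph of the proof of Lemma 6, every chart of Algorithm 1 is within $O(\omega)$, in its own coordinates, of a balanced chart for $G_{\theta_k}$ centered in $\Gamma$. In this sense the algorithm follows a central path.

### 3.3. Sharpness

**Proposition 1:** Let $T$ be the normal cone of $R^n_+$. Let $S$ be a maximal monotone $C^2$ map with open domain and positive definite local norms. If $S$ satisfies (15) with $C=2$, and (16) with $-\eta$ on the right side, then $\eta\ge n\sigma^2$.

**Proof:** The proof uses the Dikin ellipsoid argument of [9]. If $\|h\|_x<\sigma$, integrating (15) along $x+th$, $0\le t\le1$, bounds first $\|h\|_{x+th}$, then all the local norms, and then $S(x+th)$. Since the graph is closed and the domain is open, $x+h\in\operatorname{dom}S$.

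Put $y=S(x)$ and $J=DS(x)$. The inverse $S^{-1}$ also satisfies (15) with $C=2$, because
$$D^2S^{-1}[Jh_1,Jh_2]=-J^{-1}D^2S[h_1,h_2],\qquad \|J^{-T}l\|_x^2=\langle J^{-1}l,l\rangle.$$
Hence $y+Jh$ lies in the range of $S$.

By (16), the domain lies in $R^n_+$ and the range in $-R^n_+$. Taking $h$ along the $i$th axis gives $x_i\ge\sigma/\sqrt{J_{ii}}$ and $-y_i\ge\sigma\sqrt{J_{ii}}$. Testing (16) at the origin gives $\eta\ge-\langle x,y\rangle\ge n\sigma^2$. ∎

A *round* is a batch of simultaneous calls to $T$ and $A$. The next proof hides information layer by layer, as in the lower bounds for parallel subgradient methods [20] [21]. Its nested code is in the spirit of tree codes [22].

**Theorem 3:** Fix a polynomial bound on the number of calls per round. Suppose that a randomized method finds a $1/(3n)$-solution with probability at least $1/2$ whenever Assumptions 1 and 2 hold with $\rho=n$. Then it needs $n^{1/2-o(1)}$ rounds in the worst case, even when $T$ and $A$ are normal cones of polytopes.

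**Proof:** Let $n$ be large and $c=\lceil\ln^2n\rceil$. Choose a prime $k\in[e^{\sqrt{\ln n}},2e^{\sqrt{\ln n}}]$. Let $d$ be the largest integer with $300k^{2d+2}c^{2d+5}\le n$, and choose a prime $K\in[5kc^{d+2},10kc^{d+2}]$. Since $d\le\sqrt{\ln n}$, the number $m=k^d$ equals $n^{1/2-o(1)}$.

*The instances.* Use blocks of $2c+1$ coordinates, indexed by
$$(t;\ e,e';\ i_1,\dots,i_d),\qquad 0\le t<m,\quad e,e'\in\mathbb F_K,\quad i_j\in\mathbb F_k.$$
They occupy at most $n$ coordinates, and the others are set to zero. We call $t$ the layer of the block.

For $a\in\{\pm1\}^c$, let $P_a$ be the polynomial with coefficient vector $a$. Over either field, two distinct such polynomials agree at fewer than $c$ points.

A word is a sequence $s=(s_0,\dots,s_m)$ in $\{\pm1\}^c$, with $s_0$ fixed. Let $t_1,\dots,t_d$ be the base-$k$ digits of $t$, least significant first, and put $t(j)=k^j\lfloor t/k^j\rfloor$. Let $I_t(s)$ consist of the $K$ blocks in layer $t$ with
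$$e'=P_{s_t}(e),\qquad i_j=P_{s_{t(j)}}(t_j)\quad(1\le j\le d).$$
Let $x(s)$ equal $(1,s_t,s_{t+1})$ on each block of $I_t(s)$, for every $t$, and zero elsewhere. Let $X$ be the convex hull of all the points $x(s)$.

For a hidden word $s$, impose on each block $(\lambda,a,b)$ of $I_t(s)$ the constraint

$$c\lambda-\langle s_t,a\rangle-\frac{c\lambda-\langle s_{t+1},b\rangle}{2c}\ge0. \tag{19}$$

Let $X_0$ be $X$ with the constraints of the even layers, and $X_1$ be $X$ with those of the odd layers. Put $T=N_{X_0}$ and $A=N_{X_1}$. Both sets contain $x(s)$, so Assumption 2 holds with $y^*=0$.

*A solution determines the word.* Let $\ell$ be the sum of all the left sides of (19). We claim that $\ell(x(s'))\le-1$ for $s'\ne s$.

Each block of $I_t(s)\cap I_t(s')$ contributes $2\operatorname{dist}(s_t,s'_t)-\operatorname{dist}(s_{t+1},s'_{t+1})/c$, where dist is the Hamming distance. Consider $k^j$ consecutive layers starting at a multiple $t$ of $k^j$. Let $\Sigma_j$ be their total contribution, computed as though the indices $i_{j+1},\dots,i_d$ agreed for the two words. We show by induction on $j$ that:

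- if $s_t\ne s'_t$, then $\Sigma_j\le2c^{j+2}$;
- if the words agree from $t$ through $t+k^j$, then $\Sigma_j=0$;
- otherwise, $\Sigma_j\le-K/c+2k\sum_{i=2}^{j+1}c^i\le-1$.

For $j=0$, fewer than $c$ blocks are shared in the first case, and all $K$ are shared in the others. For $j\ge1$, split the interval into $k$ equal parts. In the first case, fewer than $c$ parts have matching $i_j$, and each contributes at most $2c^{j+1}$. The second case is immediate. In the third case all parts match. The part containing the layer just before the first disagreement is again of the third kind, and each other part contributes at most $2c^{j+1}$. Taking $j=d$ proves the claim.

Now let $x\in X_0$ be within $1/(3n)$ of $X_1$. Since $\|\ell\|\le2c\sqrt{mK}\le n$, we have $\ell(x)\ge-1/3$. Every representation of $x$ as a convex combination of the points $x(s')$ therefore puts weight at least $2/3$ on $x(s)$. So $x$ determines $s$.

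*The word is revealed slowly.* Fix the random bits of the method and draw $s$ uniformly. Simulate round $j$ using only the constraints of layers $t<2j$. A simulated answer that satisfies its omitted constraints is also the true answer.

A point of $X$ can violate (19) only if $\sum_i|\lambda(s_t)_i-a_i|<\lambda$, which forces $\operatorname{sign}a=s_t$. In round $j$, simulated answers from $T$ depend only on $s_0,\dots,s_{2j-1}$, and the omitted even layers have $t\ge2j$. Simulated answers from $A$ depend only on $s_0,\dots,s_{2j}$, and the omitted odd layers have $t\ge2j+1$. Thus each simulated answer is wrong with probability at most $n2^{-c}$.

After fewer than $m/2$ rounds, the simulated output is independent of $s_m$. The success probability is therefore at most $n^{O(1)}2^{-c}<1/2$. ∎

## 4. Applications

### 4.1. Convex Constrained Monotone Equations

Let $F$ be monotone and Lipschitz on $R^n$, and suppose that (1) has a solution $x^*$. Scale the problem so that the Lipschitz constant and $\|x^*\|$ are at most one. Let $\mathbb B$ be the ball of radius two about the origin, and put
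$$T=F,\qquad A=I-P_\Omega+N_{\mathbb B}.$$

**Corollary 1:** For $0<\varepsilon\le1$, $O(\sqrt n\log(2n/\varepsilon))$ iterations of Algorithm 1 give a point $\bar x\in\Omega$ with $\|F(\bar x)\|\le\varepsilon$, with the probability stated in Theorem 1.

**Proof:** Assumption 2 holds with $y^*=0$ and $\rho=1$. An $\varepsilon^2/200$-solution gives $x'\in\mathbb B$ and $\nu\in N_{\mathbb B}(x')$ such that, with $\bar x=P_\Omega x'$, the vector $e=F(x')+x'-\bar x+\nu$ has norm at most $\varepsilon^2/100$. Pairing $e$ with $x'-x^*$ gives $\|x'-\bar x\|^2+\|\nu\|\le3\|e\|$. Hence
$$\|F(\bar x)\|\le\|e\|+\|\nu\|+2\|x'-\bar x\|\le\varepsilon.\qquad∎$$

Only one subproblem per iteration involves $\Omega$. The others are unconstrained strongly monotone equations.

If $T$ is block separable, then $B$ is block diagonal, and discarding the other entries of $\hat B$ only reduces the error. All calls to $T$ then split into blocks. For the diagonal maps in Problems 2 and 4 of [1], they are scalar equations.

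### 4.2. The $l_1$-Norm Regularization Problem

As recalled in [1], this problem reduces to $\min\{x,Hx+c\}=0$ with $H\succeq0$. That is (2) with $T=N_{R^n_+}$ and $A(x)=Hx+c$. Theorem 1 applies whether or not the minimum map is itself monotone.

The smoothing can be computed explicitly. In one dimension $f(u)=|u|$, so the chart with $g=I$ and center $(0,\sigma\sqrt{2/\pi})$ is balanced. The maps $(x,y)\mapsto(\lambda x,y/\lambda)$, $\lambda>0$, preserve both $Q$ and the graph. By Remark 3,
$$T_\sigma(x)_i=-\frac{2\sigma^2}{\pi x_i}.$$
The equation $T_\sigma(x)+A(x)=0$ is therefore the classical central path $x_i(Hx+c)_i=2\sigma^2/\pi$. The logarithmic barrier is recovered from Gaussian regression alone.

## 5. Conclusion

The square-root iteration bound of interior-point methods follows from monotonicity alone, provided that resolvents with arbitrary positive definite matrices can be evaluated in parallel. In this model the exponent cannot be improved. The same construction gives every nondegenerate maximal monotone operator a canonical self-concordant smoothing. The constants have not been optimized, and no numerical performance is claimed. It remains open how far the number of calls in each round can be reduced.
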